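# Convexity Is Necessary for Global Convergence of Infeasible Interior-point Arc-search Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which nonlinear programs the infeasible arc-search algorithm of Yamashita, Iida and Yang converges from every initial point. We assume that the affine constraints bound the variables. Wherever the Lagrangian can have negative curvature along the equality constraints, we construct an open set of initial points from which the algorithm stalls in exact arithmetic. This holds for every rule for choosing the step angle, and for straight lines, ellipses and Taylor arcs of any order. We also prove convergence on convex problems, with one added test on the step. Consequently, if there are no equality constraints, or if all constraints are affine, global convergence is equivalent to convexity. Stalling from perfectly centered and from random initial points is also discussed.

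## 1 Introduction

Primal-dual interior-point methods have been carried over from linear programming to nonlinear programming problems (NLPs) in two ways. One group of methods alters the Newton step by a trust region or a modified Hessian [3, 7, 15]. The other group, represented by El-Bakry et al. [5], keeps the Newton system of the perturbed KKT conditions and controls only the step length.

Arc-search methods belong to the second group. Higher derivatives of the path were used for linear programming in [10, 11], and Yang [18] proposed to search along an ellipse. Yamashita, Iida and Yang [17] extended the ellipse to NLPs and also tested a version with a truncated second derivative. Yang [19] studied another truncation.

The global convergence theorems in [5, 17] allow nonconvex problems, but they assume that a reduced Jacobian is invertible on a set determined by the initial point. It is not obvious that the algorithms need this assumption, since the iterates can step across a hypersurface of singular points. Indeed, many nonconvex test problems are solved in [17], and the unsuccessful runs are attributed mainly to numerical errors.

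Failures in exact arithmetic are known for particular problems. Powell [12] gave one for Newton's method with a line search. Wächter and Biegler [16] constructed an NLP that defeats a class of interior-point methods regardless of the step lengths; see also [2, 14], and [13] for complementarity problems. Their argument needs steps that satisfy the linearized constraints, which arcs in general do not. The closest work to ours is by Byrd, Marazzi and Nocedal [4]. They showed how the Newton direction and the merit function together can hold the iterates near a singular point, and they gave examples with constraints. To our knowledge, the class of problems on which failure occurs has not been determined, even for line search.

In this paper, we show that every point of nonconvexity produces a failure, provided that the affine constraints bound the variables. Over such a point we construct a primal-dual point that violates the KKT conditions and whose vicinity the iterates cannot leave. No merit function enters the proof, and the arc can have any order. We combine this with a convergence theorem for convex problems. The result is a complete characterization for problems without equality constraints and for problems with affine constraints.

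The initial points in the general construction are poorly centered. We therefore give a second construction, under an explicit condition, in which they are perfectly centered. We also show that, for $N$ independent copies of a nonconvex problem, a random initial point fails with probability exponentially close to one.

Section 2 states the problem and the assumptions, and Section 3 describes the algorithms. Section 4 contains the analysis. Section 5 gives examples and treats random initial points, and Section 6 concludes.

## 2 Problem description

We study

$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\ \ g(x)\ge0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ with $0\le m<n$, and $g:\mathbb R^n\to\mathbb R^p$. The columns of $\nabla h$ and $\nabla g$ are the gradients of the components. We write $\mathcal D(z)$ for the diagonal matrix with diagonal $z$, and $e$ for the vector of ones.

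With slacks $s$ and multipliers $y,z$, let $v=(x,y,s,z)$ and $L(v)=f(x)+y^{\rm T}h(x)-z^{\rm T}g(x)$. Put

$$E(v)=(\nabla_xL(v),\ h(x),\ g(x)-s),\qquad \omega(v)=\mathcal D(z)s,\qquad F=(E,\omega).$$

The KKT conditions are $F(v)=0$ and $(s,z)\ge0$. (In [17] there is a further multiplier $w$, which always equals $z$.) We call $v$ *interior* if $(s,z)>0$. Let $\mu=z^{\rm T}s/p$, $\phi=\|F\|^2$ and $\bar e=(0,0,0,e)$. For $d=(d_x,d_y,d_s,d_z)$,

$$\begin{aligned}E'(v)d&=\big(\nabla_x^2L\,d_x+\nabla h\,d_y-\nabla g\,d_z,\ \ \nabla h^{\rm T}d_x,\ \ \nabla g^{\rm T}d_x-d_s\big),\\ \omega_i'(v)d&=z_id_{s_i}+s_id_{z_i}.\end{aligned}\tag{2}$$

Let $\mathcal T(x)=\ker\nabla h(x)^{\rm T}$. Suppose that $v$ is interior and $\nabla h(x)$ has rank $m$. Eliminating $d_s$ and $d_z$ shows that $F'(v)$ is nonsingular exactly when the form $\nabla_x^2L+\sum_i(z_i/s_i)\nabla g_i\nabla g_i^{\rm T}$ is nonsingular on $\mathcal T(x)$.

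**Assumptions**

- **(A1)** Smoothness. The functions $f$, $h$ and $g$ are of class $C^3$.
- **(A2)** Boundedness. The affine constraints of (1) define a bounded polyhedron, and $p\ge3$.
- **(A3)** Regularity. At some point, $h=0$, $g>0$ and $\nabla h$ has rank $m$.

These are in force unless stated otherwise. Finite bounds on the variables give the first part of (A2), and $p\ge3$ is then automatic if $n-m\ge2$. Let $\mathcal A$ be the set of indices $i$ for which $g_i$ is affine. A nonempty bounded polyhedron has no recession direction, so for every $x$,

$$\xi\in\mathcal T(x),\quad \nabla g_i^{\rm T}\xi\ge0\ \ (i\in\mathcal A)\quad\Longrightarrow\quad\xi=0. \tag{3}$$

In particular, $\sum_{i\in\mathcal A}\nabla g_i\nabla g_i^{\rm T}$ is positive definite on $\mathcal T(x)$.

We call (1) *convex* if $h$ is affine, every $g_i$ is concave, and $\nabla^2f(x)$ is positive semidefinite on $\mathcal T(x)$ for all $x\in\mathbb R^n$. We call $\bar x$ a *point of nonconvexity* if $\nabla h(\bar x)$ has rank $m$ and $\xi^{\rm T}\nabla_x^2L\,\xi<0$ at $\bar x$ for some $\xi\in\mathcal T(\bar x)$, some $y$ and some $z\ge0$. If $m=0$, or if all constraints are affine, every problem that is not convex has such a point.

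## 3 The arc-search algorithm

Let $v$ be interior with $F'(v)$ nonsingular, and let $\nu\ge0$ be a *target* for the products $\omega_i$. The algorithms approximate the curve through $v$ on which $F$ takes the values $F(v)+\theta(\nu\bar e-F(v))$. For an order $q\ge1$ and $\theta\in[0,1]$, define

$$\begin{aligned}F'(v)d^1&=\theta(\nu\bar e-F(v)),\\ F'(v)d^j&=-\Big(R^j,\ \sum_{l=1}^{j-1}\mathcal D(d^l_z)d^{j-l}_s\Big),\qquad 2\le j\le q,\end{aligned}\tag{4}$$

$$v(\theta)=v+d^1+\lambda d^2+d^3+\dots+d^q,\qquad \lambda=\lambda(\theta)\in[1,1+\theta]. \tag{5}$$

Here $R^j$ is obtained from

$$\sum_{k=2}^j\frac1{k!}\sum_{l_1+\dots+l_k=j}E^{(k)}(v)[d^{l_1},\dots,d^{l_k}]$$

by deleting a fixed set of terms, possibly none or all. The derivatives that remain are assumed continuous. Hence, uniformly for $v$ in a bounded set,

$$\|R^j\|=O\Big(\sum_{k=2}^j\ \sum_{l_1+\dots+l_k=j}\|d^{l_1}\|\cdots\|d^{l_k}\|\Big). \tag{6}$$

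We fix $q$, $\lambda(\cdot)$ and the deleted terms throughout. The following cases are included.

- For $q=1$, (5) is the line search of [5].
- For $\lambda=1$ and no deletion, it is the Taylor arc of order $q$.
- For $q=2$, $\theta=\sin\alpha$ and $\lambda=2/(1+\cos\alpha)$, it is the ellipse $v-\dot v\sin\alpha+\ddot v(1-\cos\alpha)$, $\alpha\in[0,\pi/2]$, of [17]. Indeed, $d^1=-\theta\dot v$, $d^2=\theta^2\ddot v/2$ and $\lambda-1=\theta^2/(1+\cos\alpha)^2$.
- Taking $R^2=0$ in the last case gives the truncated ellipse of [17, Section 5.2].

A step $v^+=v(\theta)$ with $\theta\in(0,1]$ is *admissible* if $v(\theta')$ is interior for all $\theta'\in[0,\theta]$. A *run* is a finite or infinite sequence of admissible steps. We write $\Delta=\sum_j\|d^j\|$ and $\omega^+=\omega(v^+)$.

**Lemma 3.1.** *Let $v$ range over a bounded set, and let $v^+=v(\theta)$ with $\Delta\le1$. Then both $F'(v)(v^+-v)$ and $F(v^+)-F(v)$ are of the form*

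$$\theta(\nu\bar e-F(v))+O(\Delta^2). \tag{7}$$

*Moreover,*

$$\omega_i^+=\omega_i+\theta(\nu-\omega_i)+\sum_{j,l\le q<j+l}d^j_{z_i}d^l_{s_i}+O(\theta\Delta^2). \tag{8}$$

*The constants do not depend on $\nu$ or $\theta$.*

*Proof.* By (6), the right-hand sides of (4) with $j\ge2$ are $O(\Delta^2)$. Since $F$ is $C^2$ and $\|v^+-v\|\le2\Delta$, this gives (7).

For $d=v^+-v$ we have $\omega_i^+=\omega_i+\omega_i'(v)d+d_{z_i}d_{s_i}$. If $\lambda=1$, the products $d^j_{z_i}d^l_{s_i}$ with $j+l\le q$ cancel by (4). A general $\lambda$ changes the result by $O((\lambda-1)\Delta^2)$. ∎

Our negative results hold for all runs. For the positive result we need a definite step rule. Let $\nu=\sigma\mu$. With the parameters of Algorithm 3.1 below, we call $\theta$ *acceptable* if

- **(C1)** $(s(\theta'),z(\theta'))\ge\delta_0(s,z)$ for all $\theta'\in[0,\theta]$;
- **(C2)** $\min_i\omega_i(v(\theta))\ge\gamma\,\phi(v(\theta))$;
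- **(C3)** $\phi(v(\theta))\le\phi(v)-2\beta\theta\,(\phi(v)-\sigma p\mu^2)$;
- **(C4)** $g(x(\theta))-s(\theta)\le(1-\theta)(g(x)-s)+\theta e/\|z\|$.

Let $\bar\theta$ be the supremum of those $\theta\le1$ for which all of $(0,\theta]$ is acceptable.

**Algorithm 3.1 (infeasible arc-search algorithm of order $q$)**

Parameters: $\delta_0\in(0,1)$, $\beta\in(0,\frac12]$ and $\bar\sigma\in(0,\frac12)$.

Initial point: any interior $v^0$. Set $\gamma=\min_i\omega_i(v^0)/(2\phi(v^0))$.

For $k=0,1,2,\dots$

- Step 1: Choose $\sigma_k\in[\bar\sigma,\frac12]$ and set $\nu_k=\sigma_k\mu(v^k)$.
- Step 2: Form the arc (5) at $v^k$.
- Step 3: Choose an acceptable $\theta_k\ge\bar\theta_k/2$, for example by repeated halving from $\theta=1$.
- Step 4: Set $v^{k+1}=v^k(\theta_k)$.

**Remark 3.1.** Conditions (C1)–(C3) are the positivity, centrality and Armijo conditions of [17]. We have added (C4). For concave $g$ it holds automatically whenever the third block of every $R^j$ vanishes. This covers the line search, the truncated ellipse, and all arcs when $g$ is affine.

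**Lemma 3.2.** *Let $\mathcal K$ be a compact set of interior points at which $F'$ is nonsingular. Then $\bar\theta$ is bounded away from zero over all $\sigma\in[\bar\sigma,\frac12]$ and all $v\in\mathcal K$ with $\min_i\omega_i(v)\ge\gamma\phi(v)$.*

*Proof.* On $\mathcal K$ we have $\Delta=O(\theta)$, and $s_i$, $z_i$, $\mu$ and $\phi$ are bounded and bounded away from zero. Thus (C1) holds for small $\theta$, and so does (C4) by (7). Also by (7),

$$\phi(v(\theta))=\phi-2\theta(\phi-\sigma p\mu^2)+O(\theta^2).$$

Since $p\mu^2\le\phi$, we have $\phi-\sigma p\mu^2\ge\phi/2$. This gives (C3) for small $\theta$. It also gives

$$\omega_i(v(\theta))-\gamma\phi(v(\theta))\ge(1-\theta)(\omega_i-\gamma\phi)+\theta\bar\sigma\mu-O(\theta^2),$$

and hence (C2). ∎

Finally, suppose that a set of permitted targets is given at each point. A point $v^*$ with $(s^*,z^*)\ge0$ and $F(v^*)\ne0$ is a *trap* for these targets if there is a constant $C$ with the following property. Every run with permitted targets that starts sufficiently close to $v^*$ satisfies

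$$\sup_k\|v^k-v^*\|+\sum_k\theta_k(1+\nu_k)\le C\|v^0-v^*\|. \tag{9}$$

A trap thus gives a nonempty open set of interior initial points from which $\phi(v^k)\ge\phi(v^*)/2>0$ for all $k$, however the step lengths are chosen.

## 4 Convergence analysis

Lemmas 4.1–4.3 describe the steps near a boundary point where a slack and its multiplier both vanish, and they give a criterion for a trap. We verify the criterion at every point of nonconvexity in Theorem 4.1, and for centered initial points in Theorem 4.2. Convex problems are treated in Theorem 4.3, and the characterization is Theorem 4.4.

### 4.1 Steps near a corner

Let $\hat F$ be $F$ without the component $\omega_1$. We call $v^*$ a *corner* if $(s^*,z^*)\ge0$, $s_1^*=z_1^*=0$, and the kernel of $\hat F'(v^*)$ is spanned by one vector $u$ with

$$u_{s_1}u_{z_1}=-1.$$

The matrix $\hat F'(v^*)$ then has full row rank. The linear function

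$$\eta(v)=|u_{z_1}|\,s_1+|u_{s_1}|\,z_1$$

is positive at interior points and vanishes at $u$. Hence there is a vector $\psi$ with $\eta(d)=\psi^{\rm T}\hat F'(v^*)d$ for all $d$.

We write $r=\|v-v^*\|$. In Sections 4.1–4.3, the symbols $O$ and $o$ refer to $r\to0$ and are uniform in $\theta$ and in the permitted targets. For any constant $K$,

$$V(v):=\psi^{\rm T}\big(\hat F(v)-\hat F(v^*)\big)+K\omega_1(v)=\eta(v)+O(r^2). \tag{10}$$

Near $v^*$, the kernel of $\hat F'(v)$ is spanned by a vector $u(v)=u+O(r)$. Put $\delta=\omega_1'(v)u(v)$. At interior points, $\delta=O(\eta)$ and $\eta=O(r)$.

The first lemma expresses the familiar alignment of Newton steps with the null vector of a nearly singular Jacobian; compare [4].

**Lemma 4.1.** *Near a corner, $F'(v)$ is nonsingular if and only if $\delta\ne0$. In that case, if $b_{\omega_1}$ is the entry of a vector $b$ in the row of $\omega_1$,*

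$$F'(v)^{-1}b=\delta^{-1}\big(b_{\omega_1}u+O(r)\|b\|\big). \tag{11}$$

*Proof.* The first claim follows from the definition of $\delta$. Let $G$ be a uniformly bounded right inverse of $\hat F'(v)$, and let $\hat b$ consist of the other entries of $b$. Then

$$F'(v)^{-1}b=G\hat b+\delta^{-1}\big(b_{\omega_1}-\omega_1'(v)G\hat b\big)u(v).$$

Both $\delta$ and $\omega_1'(v)$ are $O(r)$, which gives (11). ∎

The next lemma shows that the higher-order terms all point the same way as $d^1$. This is why the order of the arc does not help.

**Lemma 4.2.** *Consider admissible steps near a corner for which*

$$d^1=t_1(u+o(1)),\qquad \tau:=\delta t_1>0,\qquad\theta\le|t_1|.$$

*Then $\Delta=O(\eta)$, and there is a number $Q\ge0$ such that, for all $i$,*

$$\omega_i^+=\omega_i+\theta(\nu-\omega_i)+u_{s_i}u_{z_i}Q+o(\Delta^2),\qquad \Delta^2\le C_0(\tau+Q). \tag{12}$$

*The constant $C_0$ depends only on $q$ and $\|u\|$.*

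*Proof.* Define $t_j=\delta^{-1}\sum_{l=1}^{j-1}t_lt_{j-l}$ for $j\ge2$. With $\zeta=\tau/\delta^2>0$, we have $t_j=\kappa_j\delta\zeta^j$, where $\kappa_1,\kappa_2,\dots=1,1,2,5,\dots$ are the Catalan numbers.

We claim that $d^j=t_j(u+o(1))$. Suppose this holds for the indices below $j$. By (6), the right-hand side of (4) for $d^j$ has norm $O(\delta^2\zeta^j)$. Its entry in the row of $\omega_1$ is

$$-\sum_{l=1}^{j-1}d^l_{z_1}d^{j-l}_{s_1}=(1+o(1))\sum_{l=1}^{j-1}t_lt_{j-l}=(1+o(1))\,\delta t_j.$$

The claim now follows from (11).

All $t_j$ have the sign of $\delta$. Hence $v^+-v=t(u+o(1))$ with $|t|\ge\sum_j|t_j|$. Since $u_{s_1}$ and $u_{z_1}$ have opposite signs, the conditions $s_1^+>0$ and $z_1^+>0$ force $t=O(\eta)$. Therefore

$$\Delta=(\|u\|+o(1))\sum_j|t_j|=O(\eta),$$

and also $\theta=O(\eta)$.

Let $Q=\sum_{j,l\le q<j+l}t_jt_l$. Then (8) gives the first part of (12). Finally, $\tau=\delta^2\zeta$, $Q\ge\delta^2\zeta^{2q}$, and $\zeta^{2j}\le\zeta+\zeta^{2q}$ for $1\le j\le q$. Hence $t_j^2\le\kappa_j^2(\tau+Q)$, and we can take $C_0=(2\|u\|\sum_{j\le q}\kappa_j)^2$. ∎

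**Lemma 4.3.** *Let $v^*$ be a corner with $F(v^*)\neq0$. Suppose that, for some $K$ in (10) and some $C>0$, all admissible steps near $v^*$ with permitted targets satisfy*

$$\Delta=o(1),\qquad \theta(1+\nu)+\Delta^2\le C\,\big(V(v)-V(v^+)\big). \tag{13}$$

*Then $v^*$ is a trap.*

*Proof.* Since $u_{s_1}\ne0$, the map $v\mapsto(\hat F(v),s_1)$ is a local diffeomorphism at $v^*$. Thus $r=O(\|\hat F(v)-\hat F(v^*)\|+\eta(v))$ at interior points near $v^*$.

Let $r_k=\|v^k-v^*\|$, and suppose that $r_0,\dots,r_{k-1}\le\bar r$. Since $\Delta=o(1)$, we can make $r_k$ as small as we wish by the choice of $\bar r$, independently of $k$. Put

$$\Lambda=\sum_{j<k}\big(\theta_j(1+\nu_j)+\Delta_j^2\big).$$

Summing (13) and using (10) gives $\Lambda+\eta(v^k)=O(r_0+r_k^2)$. By (7), $\|\hat F(v^k)-\hat F(v^*)\|=O(r_0+\Lambda)$. Hence

$$r_k+\Lambda\le C'(r_0+r_k^2),$$

with $C'\ge1$ independent of $k$ and of the small number $\bar r$. Choose $\bar r$ so that $r_k\le1/(2C')$. Then $r_k+\Lambda\le2C'r_0$. If $r_0\le\bar r/(2C')$, it follows that $r_k\le\bar r$, and induction proves (9). ∎

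### 4.2 Nonconvex problems

The construction rests on a fact from linear algebra, which is proved in Appendix A.

**Lemma 4.4.** *Let $H$ be a symmetric operator with a negative eigenvalue on a Euclidean space. Let $b_i$, $i\in\mathcal A$, be vectors such that $b_i^{\rm T}\xi\ge0$ for all $i$ implies $\xi=0$. Then there are numbers $D_i>0$ such that the kernel of*

$$M(D)=H+\sum_{i\in\mathcal A}D_ib_ib_i^{\rm T}$$

*is spanned by one vector $\xi\neq0$ and, after renumbering, the numbers $a_i=b_i^{\rm T}\xi$ satisfy*

$$a_1<0<a_2,\qquad 1=D_1a_1^2<D_2a_2^2.$$

Let $\bar x$ be a point of nonconvexity, with multipliers $y,z$ as in the definition. The Hessian $\nabla_x^2L$ does not involve $z_i$ for $i\in\mathcal A$. By a small perturbation we can assume $z_i>0$ for $i\notin\mathcal A$. For these indices, put $D_i=z_i/s_i$, with $s_i$ so large that the restriction $H$ of the form

$$\nabla_x^2L+\sum_{i\notin\mathcal A}D_i\nabla g_i\nabla g_i^{\rm T}$$

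to $\mathcal T(\bar x)$ still has a negative eigenvalue. Let $b_i$ be the projection of $\nabla g_i(\bar x)$ onto $\mathcal T(\bar x)$. By (3), Lemma 4.4 applies.

For $\varepsilon\in(0,1]$, complete these data to a point $v^*(\varepsilon)$ by setting

$$(s_1,z_1)=(0,0),\qquad(s_2,z_2)=(\varepsilon,\varepsilon D_2),\qquad(s_i,z_i)=(1,D_i)\ \ \text{for the other } i\in\mathcal A.$$

The idea is that each step tries to raise $\omega_1$ and $\omega_2$ by the same amount. Because $\omega_1\le\eta^2/4$, the gain in $\omega_1$ must eventually be lost again through the term $Q$ in (12). The corresponding loss in $\omega_2$ is larger, and it pushes $\eta$ down.

**Lemma 4.5.** *Let $\nu_->0$. For every sufficiently small $\varepsilon$, the point $v^*=v^*(\varepsilon)$ is a trap for the targets $\nu\ge\nu_-$.*

*Proof.* We have $F(v^*)\ne0$ because $\omega_2(v^*)>0$.

We first show that $v^*$ is a corner. Let $a=\nabla g(\bar x)^{\rm T}\xi\in\mathbb R^p$. Since $M(D)\xi=0$, there is a unique $u_y$ with

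$$\nabla_x^2L\,\xi+\nabla h\,u_y+\nabla g\,\mathcal D(D)a=0.$$

Put $u=(\xi,u_y,a,-\mathcal D(D)a)$ and $\psi_E=(\xi,u_y,\mathcal D(D)a)$. Neither vector depends on $\varepsilon$. By (2), $\hat F'(v^*)u=0$, and for every $d$,

$$\psi_E^{\rm T}E'(v^*)d=-\sum_{i=1}^pa_i(D_id_{s_i}+d_{z_i}). \tag{14}$$

If $\hat F'(v^*)d=0$, then $d_{z_i}=-D_id_{s_i}$ for $i\ge2$, and by (14) also for $i=1$. Hence $d_x\in\mathcal T(\bar x)$ and $M(D)d_x=0$, so $d$ is a multiple of $u$. Since $u_{s_1}u_{z_1}=-D_1a_1^2=-1$, the point $v^*$ is a corner.

As $a_1<0$, we have $\eta(d)=-a_1(D_1d_{s_1}+d_{z_1})$. Thus (14) gives $\psi=(\psi_E,(a_i/s_i^*)_{i\ge2})$. Let $c=D_2a_2^2>1$ and $\rho=(1+c)/2$, and take $K=-\rho a_2/\varepsilon$. Then

$$V=\frac{a_2}{\varepsilon}\,W+\tilde\psi^{\rm T}F+\text{constant},\qquad W=\omega_2-\rho\,\omega_1,$$

where $\tilde\psi$ does not depend on $\varepsilon$.

Consider an admissible step with $\nu\ge\nu_-$, and put $\tau=\theta\nu$. The right-hand side for $d^1$ is $\tau(\bar e-F(v)/\nu)$. Its norm is $O(\tau)$, and its entry in the row of $\omega_1$ is $\tau(1+o(1))$. By (11), $d^1=(\tau/\delta)(u+o(1))$. Also $\theta\le|\tau/\delta|$ once $|\delta|\le\nu_-$. So Lemma 4.2 applies, with $u_{s_2}u_{z_2}=-c$. It gives $\Delta=O(\eta)$ and

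$$\begin{aligned}W(v)-W(v^+)&=(\rho-1)\tau+(c-\rho)Q+\theta\omega_2-\rho\theta\omega_1+o(\Delta^2)\\&\ge\frac{c-1}2(\tau+Q)-o(\tau+\Delta^2)\\&\ge c_0(\tau+\Delta^2),\qquad c_0=\frac{c-1}{4(1+C_0)}.\end{aligned}$$

How small $r$ must be here depends on $\varepsilon$, but $c_0$ does not.

The points $v^*(\varepsilon)$ lie in a bounded set. Hence (7) gives

$$|\tilde\psi^{\rm T}(F(v^+)-F(v))|\le C_1(\tau+\Delta^2),$$

where $C_1$ depends on $\nu_-$ but not on $\varepsilon$. Fix any $\varepsilon\le\min\{1,a_2c_0/(C_1+1)\}$. Then $V(v)-V(v^+)\ge\tau+\Delta^2$ near $v^*$. Since $\theta(1+\nu)\le(1+1/\nu_-)\tau$, condition (13) holds, and Lemma 4.3 completes the proof. ∎

We can now prove the main negative result.

**Theorem 4.1.** *Let $\bar x$ be any point of nonconvexity, and let $\bar\sigma>0$. Then there is a trap $v^*$ with $x^*=\bar x$ for the targets $\nu=\sigma\mu$, $\sigma\ge\bar\sigma$.*

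*Proof.* The product $\omega_3^*=\omega_3(v^*(\varepsilon))$ is positive and independent of $\varepsilon$. Apply Lemma 4.5 with $\nu_-=\bar\sigma\omega_3^*/(2p)$. In a neighborhood of $v^*$ we have $\sigma\mu\ge\nu_-$. By (9) and induction on $k$, a run that starts sufficiently close to $v^*$ stays in that neighborhood. All its targets are therefore at least $\nu_-$, and (9) holds for the whole run. ∎

**Remark 4.1.** Every infinite run that starts sufficiently close to $v^*$ converges to a point that violates the KKT conditions. Indeed, the bound on $\Lambda$ in Lemma 4.3 shows that $F(v^k)$ converges and that $\Delta_k\to0$. In the coordinates $(\hat F,s_1)$ we have $\partial^2\omega_1/\partial s_1^2=2u_{z_1}/u_{s_1}<0$ at $v^*$, so $F$ takes each value at most twice near $v^*$. A bounded sequence with vanishing steps and at most two accumulation points converges.

### 4.3 Centered initial points

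Let $(\bar x,\bar y)$ be given, with $\nabla h(\bar x)$ of rank $m$, and put $L_0=f+\bar y^{\rm T}h$. In this subsection, $H$ is the restriction of the form $\nabla^2L_0(\bar x)$ to $\mathcal T(\bar x)$, and $b_i$ is again the projection of $\nabla g_i(\bar x)$. The Newton system of the problem without its inequalities is

$$\nabla^2L_0\,d_x^{\rm N}+\nabla h\,d_y^{\rm N}=-\nabla L_0,\qquad\nabla h^{\rm T}d_x^{\rm N}=-h. \tag{15}$$

We consider the condition that $H$ is nonsingular and, for some $i$,

$$g_i(\bar x)+\nabla g_i(\bar x)^{\rm T}d_x^{\rm N}<0,\qquad b_i^{\rm T}H^{-1}b_i<0. \tag{16}$$

It typically holds on one side of a place where $H$ changes its inertia.

**Lemma 4.6.** *Suppose that at $(x',y')$ the matrix $\nabla h$ has rank $m$, the kernel of $H$ is one-dimensional, and (15) has no solution. Then (16) holds at every sufficiently close pair $(\bar x,\bar y)$ at which the eigenvalue of $H$ nearest to zero is negative.*

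*Proof.* It suffices to show that every sequence of such pairs tending to $(x',y')$ has a subsequence satisfying (16). The solutions of (15) tend to infinity, since a finite accumulation point would solve (15) at $(x',y')$. After normalization, they accumulate in the kernel of the limiting matrix. So along a subsequence $\|d_x^{\rm N}\|\to\infty$ and $d_x^{\rm N}/\|d_x^{\rm N}\|\to\xi$, where $\xi$ spans the kernel of the limiting $H$.

By (3), $\nabla g_i^{\rm T}\xi<0$ for some $i\in\mathcal A$. For this $i$, the first expression in (16) tends to $-\infty$. So does the second, by the spectral decomposition of $H$. ∎

The unsolvability of (15) is a mild requirement. Adding a linear function to $f$ leaves $H$ unchanged, and it makes (15) unsolvable at $(x',y')$ unless its gradient lies on one hyperplane.

**Theorem 4.2.** *Assume only (A1), and let (16) hold with $i=1$. Let $s_1^*=0$, and let $s_2^*,\dots,s_p^*>0$ be arbitrary. Then $v^*=(\bar x,\bar y,s^*,0)$ is a trap for the targets $0\le\nu\le\mu$. Every neighborhood of $v^*$ contains interior points with $\mathcal D(z)s=\mu e$.*

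*Proof.* For the last claim, take $s_1=z_1=\sqrt\mu$ and $(s_i,z_i)=(s_i^*,\mu/s_i^*)$ for $i\ge2$, with $\mu$ small.

If $\hat F'(v^*)d=0$, then $d_{z_i}=0$ for $i\ge2$, $d_x=d_{z_1}H^{-1}b_1$ and $d_{s_1}=(b_1^{\rm T}H^{-1}b_1)d_{z_1}$. So the kernel is one-dimensional, and $v^*$ is a corner by (16).

The vector $(d_x^{\rm N},d_y^{\rm N},g+\nabla g^{\rm T}d_x^{\rm N}-s^*,0)$ solves $\hat F'(v^*)d=-\hat F(v^*)$, and its $s_1$-component is negative. Adding a small multiple of $u$, we obtain a solution $\bar d$ with $\bar d_{s_1}<0$ and $\bar d_{z_1}<0$. Put

$$\chi=-\eta(\bar d)=\psi^{\rm T}\hat F(v^*)>0.$$

In particular, $F(v^*)\ne0$.

Since $z^*=0$, the permitted targets are $O(r)$. Hence there is $\tilde d=\bar d+O(r)$ that solves all rows of $F'(v)\tilde d=\nu\bar e-F(v)$ except the row of $\omega_1$. It follows that

$$d^1=\theta\tilde d+\frac\tau\delta\,u(v),\qquad \tau=\theta\big(\nu-\omega_1-z_1\tilde d_{s_1}-s_1\tilde d_{z_1}\big).$$

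Here $c_1\theta\eta\le\tau=O(\theta r)$ for a constant $c_1>0$. We claim that every admissible step satisfies

$$\Delta=o(1),\qquad \omega_1-\omega_1^+\ge\frac{\Delta^2}{2C_0}-o(\theta). \tag{17}$$

Let $B=r^{-1/(8q)}$. We distinguish two cases. Which of them occurs does not depend on $\theta$.

*Case 1 ($|\tau/\delta|\ge B\theta$).* Then $d^1=(\tau/\delta)(u+o(1))$, and Lemma 4.2 applies. It gives $\Delta=O(\eta)$,

$$\omega_1-\omega_1^+=Q+O(\theta r)+o(\Delta^2),\qquad Q\ge\Delta^2/C_0-O(\theta r).$$

This proves (17).

*Case 2 ($|\tau/\delta|<B\theta$).* Then $|\delta|\ge c_1\eta/B$ and $\|d^1\|=O(B\theta)$. By (11), $\|F'(v)^{-1}\|=O(1/|\delta|)$. Induction in (4), using (6), gives

$$\|d^j\|=O\big((B\theta)^j|\delta|^{1-j}\big).$$

For all $\theta\le2\eta/\chi$, admissible or not, we therefore have $\Delta=O(\theta B^{2q-1})=O(\theta r^{-1/4})$. Hence $\Delta=o(1)$ and $\Delta^2=o(\theta)$. By (7),

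$$\eta(v(\theta))-\eta(v)=\psi^{\rm T}\hat F'(v)(v(\theta)-v)+O(r\Delta)=-\chi\theta+o(\theta).$$

At $\theta=2\eta/\chi$ this makes $\eta(v(\theta))$ negative. Every admissible step thus has $\theta<2\eta/\chi$. For such a step, (7) gives $\omega_1-\omega_1^+=o(\theta)$, and (17) follows because $\Delta^2=o(\theta)$.

Finally, (7) gives

$$\psi^{\rm T}(\hat F(v)-\hat F(v^+))\ge\chi\theta-o(\theta)-C_1\Delta^2$$

for some $C_1$. With $K=2C_0(C_1+1)$, inequality (17) yields $V(v)-V(v^+)\ge\chi\theta/2+\Delta^2$. Lemma 4.3 completes the proof. ∎

**Remark 4.2.** The smallness of $\mu$ at these initial points is a matter of units. Let $v^0$ be a centered point that is trapped. Divide $f$ and $h$ by $\mu(v^0)$, and divide each $g_i$ by $s_i^0$. The steps (4)–(5) commute with this diagonal scaling, and $v^0$ becomes $(\bar x,\bar y,e,e)$. So the rescaled problem stalls from the common initialization $s^0=z^0=e$.

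### 4.4 Convex problems

Convergence on convex problems is to be expected; see [1] for a line-search method. We need it for arcs and with no hypothesis on the iterates. The proof uses the set of attainable residuals, in the manner of [9], and a Slater-type bound on the multipliers; compare [6].

**Theorem 4.3.** *If (1) is convex, then from every interior initial point Algorithm 3.1 is well defined and $\phi(v^k)\to0$.*

*Proof.* By convexity and (3), $F'$ is nonsingular at every interior point. So the algorithm is well defined by Lemma 3.2. By (C3), $\phi(v^{k+1})\le(1-\beta\theta_k)\phi(v^k)$.

Suppose that $\phi(v^k)\ge\epsilon>0$ for all $k$. The affine constraints are violated at $x^k$ by at most $\|F(v^0)\|$. Hence $\{x^k\}$ is bounded by (A2), and so is $\{s^k\}$. By (C2), $\omega_i(v^k)\ge\gamma\epsilon$. A bound on $z^k$ gives a bound on $y^k$, because $\nabla h$ is constant and has rank $m$.

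Consequently, for each $R$, the iterates with $\|z^k\|\le R$ lie in a compact set $\mathcal K_R$ of interior points. Steps from $\mathcal K_R$ have bounded length. By (C1), the successors of these iterates also lie in a compact set $\mathcal K'_R$ of interior points.

Let $\Pi(v)=(h(x),g(x)-s)$, and let $U$ be the image of the interior points under $\Pi$. The set $U$ is open because $\Pi'$ is surjective. It is convex because $h$ is affine and $g$ is concave. It contains $0$ by (A3), and it is preserved when the second block is decreased. Fix $R$ with $(0,e/R)\in U$. The convex hull $U_0$ of $\Pi(v^0)$, $\Pi(\mathcal K_R')$ and $(0,e/R)$ is a compact subset of $U$.

We claim that $\Pi(v^k)\in U_0-(\{0\}\times\mathbb R^p_+)$ for all $k$. If $\|z^k\|\le R$, the claim for $k+1$ holds by the definition of $U_0$. Otherwise it follows from the claim for $k$, from $h(x^{k+1})=(1-\theta_k)h(x^k)$, and from (C4).

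Hence there is $c>0$ with $\Pi(v^k)+(0,ce)\in U$ for all $k$. That is, there are points $\tilde x^k$ with

$$h(\tilde x^k)=h(x^k),\qquad g(\tilde x^k)\ge g(x^k)-s^k+ce.$$

They are bounded by (A2). Omitting the index $k$, concavity gives

$$c\,e^{\rm T}z\le z^{\rm T}s+z^{\rm T}\nabla g(x)^{\rm T}(\tilde x-x)=z^{\rm T}s+(\nabla f(x)-\nabla_xL(v))^{\rm T}(\tilde x-x).$$

The right-hand side is bounded, so all iterates lie in one set $\mathcal K_{R'}$. By Lemma 3.2, the $\theta_k$ are bounded away from zero. Then $\phi(v^k)\to0$, a contradiction. ∎

The two halves together answer our question.

**Theorem 4.4.** *Assume (A1)–(A3), and suppose that $m=0$ or that all constraints are affine. For each kind of step in Section 3, the following are equivalent.*

1. *Problem (1) is convex.*
2. *Algorithm 3.1 is well defined and achieves $\phi(v^k)\to0$ from every interior initial point.*
3. *From a dense set of interior initial points, some run with $\nu_k\ge\bar\sigma\mu(v^k)$ achieves $\inf_k\phi(v^k)=0$.*

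*Proof.* Statement 1 implies 2 by Theorem 4.3, and 2 clearly implies 3. If (1) is not convex, it has a point of nonconvexity. Theorem 4.1 then gives a nonempty open set of initial points from which no run succeeds, so 3 fails. ∎

## 5 Examples

### 5.1 Two small problems

Consider minimizing $-(x+1)^2/2$ subject to $g_1=x\ge0$ and $g_2=1-x\ge0$. The only KKT point is $x=1$. At $\bar x=0$ we have $H=-1$ and $d_x^{\rm N}=-1$, so (16) holds. By Theorem 4.2, the algorithm stalls from $x^0=\sqrt\mu$, $s^0=g(x^0)$, $z_i^0=\mu/s_i^0$ for all small $\mu$. These initial points are strictly primal feasible and perfectly centered.

Problem HS71 of [8] is

$$\min\ x_1x_4(x_1+x_2+x_3)+x_3\quad\text{s.t.}\quad\|x\|^2-40=0,\ \ x_1x_2x_3x_4\ge25,\ \ 1\le x_i\le5.$$

Because of the equality constraint, every $x\ne0$ is a point of nonconvexity. Theorem 4.1 places a trap over each of them.

Now take the standard initial point $\bar x=(1,5,5,1)$ and $\xi=(0,1,-1,0)\in\mathcal T(\bar x)$. Then $\nabla^2f(\bar x)\xi=0$ and $\xi^{\rm T}\nabla f(\bar x)=-1$, so (15) has no solution for $\bar y=0$. The vectors of $\mathcal T(\bar x)$ orthogonal to $\xi$ are $(a,b,b,c)$ with $a+10b+c=0$. On them the Hessian of $f$ is the nondegenerate form $1.6a^2+23.2ac-0.4c^2$.

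The eigenvalue of $H$ belonging to $\xi$ is $2\bar y$. By Lemma 4.6 and Theorem 4.2, for every small $\bar y<0$ there are centered initial points over $(\bar x,\bar y)$ from which the algorithm stalls. HS71 is reported in [17] as unsolved by both the line search and the full arc search. We do not claim that those particular runs met a trap.

### 5.2 Random initial points

The region caught by a trap may be small. However, a trap works for all step lengths, so one trapped block halts an entire separable problem. Consider $N$ copies of (1) in separate variables, with the sum of their objectives and the same kind of step in every block.

**Theorem 5.1.** *Suppose that (1) has a point of nonconvexity, and let $\bar\sigma>0$. Draw the $N$ blocks of $v^0$ independently from a fixed distribution on the interior points that gives positive mass to every nonempty open set. There is $c>0$, independent of $N$, such that with probability at least $1-2e^{-cN}$ every run with $\nu_k\ge\bar\sigma\mu(v^k)$ has $\inf_k\phi(v^k)>0$.*

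*Proof.* Each block takes a step (4)–(5) for (1), and all blocks share $\theta_k$ and $\nu_k$.

By (3), problem (1) has an interior point at which $F'$ is nonsingular: at a point of nonconvexity, take $z_i/s_i$ large for $i\in\mathcal A$. Let $\mathcal B$ be a closed ball of radius $2\varrho$ consisting of such points, and let $\tilde\mu>0$ be the minimum of $\mu$ on $\mathcal B$. Let $P_1>0$ be the probability of the concentric ball of radius $\varrho$, and put $\nu_-=\bar\sigma P_1\tilde\mu/2$. By (4) and (6), a step from $\mathcal B$ with $\nu\ge\nu_-$ and $\theta\nu\le1$ has length at most $C_2\theta\nu$, for some $C_2$.

By Lemma 4.5 and (9), there is an open set $\mathcal O$, of probability $P_2>0$, with the following property. Every run from $\mathcal O$ with targets at least $\nu_-$ keeps $\phi$ bounded away from zero and satisfies

$$\sum_k\theta_k\nu_k\le\min\{1,\varrho/C_2\}.$$

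By the Chernoff bound, with probability at least $1-e^{-P_2N}-e^{-P_1N/8}$, one block starts in $\mathcal O$ and at least $P_1N/2$ blocks start in the smaller ball. On this event, suppose that $\nu_j\ge\nu_-$ for all $j<k$. The block from $\mathcal O$ bounds $\sum_{j<k}\theta_j\nu_j$, so the blocks from the smaller ball are still in $\mathcal B$ at iteration $k$. Hence $\mu(v^k)\ge P_1\tilde\mu/2$ and $\nu_k\ge\nu_-$. By induction, the block from $\mathcal O$ remains trapped. ∎

## 6 Conclusions

We have shown that, when the affine constraints bound the variables, the infeasible arc-search algorithm can stall at any point of nonconvexity. Changing the merit function, the step rule or the order of the arc does not remove the failure. A method that is to converge from all initial points, even on a single such problem, must change the step itself. Hessian modifications, trust regions, separate primal and dual step lengths, and resets of the slacks as in [7, 19] are changes of this kind, and our theorems do not apply to them.

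Two questions remain open. First, a problem with equality constraints and some nonlinear constraint may be nonconvex without having a point of nonconvexity, and such problems are not classified here. Second, we do not know whether (C4) can be dropped for the full ellipse on convex problems with nonlinear inequalities.

## Appendix A: Proof of Lemma 4.4

The vectors $b_i$ span the space, so $M(D)$ is positive definite when all $D_i$ are large. In particular, $\det M(D)$ is a nonzero polynomial. Choose a small $D>0$ for which $M(D)$ is nonsingular and has a negative eigenvalue. Raise the coordinates of $D$ to a large value, one at a time. The first singular operator that we meet differs from a nonsingular one by a term of rank one. Its kernel is therefore spanned by one vector $\xi$.

At this point, the gradient of $\det M$ is a nonzero multiple of the nonzero vector $(a_i^2)_{i\in\mathcal A}$. Hence the nearby singular $D$ form a smooth hypersurface $\Sigma$ with normal $(a_i^2)_{i\in\mathcal A}$. On $\Sigma$ the kernel stays one-dimensional, and $\xi$ can be chosen continuously. By hypothesis, the numbers $a_i$ take both signs at each point of $\Sigma$.

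Suppose that somewhere on $\Sigma$ there are $i,j$ with $a_ia_j<0$ and $D_ia_i^2\ne D_ja_j^2$. Then renumbering, and multiplying $\xi$ by a suitable nonzero number, proves the lemma.

Otherwise, at each point of $\Sigma$ all nonzero numbers $D_ia_i^2$ are equal. Shrink $\Sigma$ to a connected neighborhood of a point where $J=\{i:a_i\ne0\}$ is largest. Then $J$ is constant and $|J|\ge2$. The normal of $\Sigma$ is proportional to the gradient of $\sum_{i\in J}\log D_i$. Thus $\Sigma$ is an open piece of a hypersurface $\prod_{i\in J}D_i=c$ with $c>0$. We show that this is impossible.

*Case 1 ($|J|=2$).* Let $J=\{1,2\}$. The ratio $a_1^2/a_2^2=D_2/D_1$ is not constant on $\Sigma$, so two of the kernel vectors have linearly independent pairs $(a_1,a_2)$. A linear combination $\xi'$ of them satisfies $b_1^{\rm T}\xi'=b_2^{\rm T}\xi'=1$ and $b_i^{\rm T}\xi'=0$ for $i\notin J$. This contradicts the hypothesis.

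*Case 2 ($|J|\ge3$).* Solve $\prod_{i\in J}D_i=c$ for one coordinate and substitute into $\det M(D)$. The resulting rational function vanishes on a real open set, and hence identically. So $\det M(D)=0$ for all complex $D$ with $\prod_{i\in J}D_i=c$. Take

$$D_i=c^{1/|J|}\exp\big(2\pi\sqrt{-1}/|J|\big)\qquad\text{for every } i\in\mathcal A.$$

Then the imaginary part of the symmetric matrix $M(D)$ is positive definite. Hence $M(D)$ is nonsingular, a contradiction. ∎
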